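# SHARP THRESHOLDS FOR THE BREGMAN PROXIMAL POINT METHOD ON SEPARABLE QUASI-EQUILIBRIUM PROBLEMS WITH A MOVING SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the feasible set of a quasi-equilibrium problem may move before the Bregman proximal point method stops converging, and whether the answer depends on the Bregman function. We consider a constant regularization parameter, a separable monotone bifunction on a box, and a constraint $y\in K+m(x)$, where $K$ is closed and convex, $m$ acts componentwise and $K+m(x)$ meets the interior of the box. If a solution exists, the whole sequence converges to one when the Lipschitz constant of $m$ is below $1/2$ for the Euclidean regularization, and below $1-1/\sqrt2$ for the Burg and Shannon entropies. Neither constant can be increased uniformly in the dimension. We need neither strong monotonicity nor a point common to the feasible sets.

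*2020 Mathematics Subject Classification.* 90C33, 65K15, 49J40.

*Key words and phrases.* Quasi-equilibrium problem, moving set, proximal point method, Bregman distance, periodic orbit.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, let $f:X\times X\to\mathbb R$ vanish on the diagonal, and let $C(x)\subset X$ be a nonempty closed convex set for each $x\in X$. The quasi-equilibrium problem (QEP) asks for a point $x^*\in C(x^*)$ with

$$f(x^*,y)\ge0\quad\forall y\in C(x^*).\tag{1.1}$$

We write $S_{QEP}$ for its solution set. When $C$ is constant, (1.1) is the equilibrium problem of Blum and Oettli [2]. Proximal point methods for that problem were studied by Moudafi [13] and Iusem and Sosa [8], and with Bregman distances by Burachik and Kassay [3].

Santos and Souza [16] extended the proximal point method to QEP, and Dias Júnior, Santos and Souza [5] introduced its Bregman version. Given $x^k$, it solves the equilibrium problem on $C(x^k)$ for the bifunction

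$$f_k(x,y)=f(x,y)+\gamma_k\langle\nabla\varphi(x)-\nabla\varphi(x^k),y-x\rangle.\tag{1.2}$$

It is proved in [5] that all cluster points solve (1.1), under a hypothesis which requires in particular that $\bigcap_{x\in X}C(x)\neq\emptyset$; see also [17]. The test problem of [5] does not satisfy this hypothesis, since its feasible sets are parallel segments. Nevertheless, the experiments show convergence for the squared norm and for the Burg and Shannon entropies, with a small advantage for the entropies. This raises a question: *how fast may the feasible set move, and do these three Bregman functions tolerate the same motion?*

The purpose of this paper is to answer the question for the class to which that test problem belongs. The set $X$ is a box, $f$ is separable and monotone, the parameter $\gamma_k\equiv\gamma$ is constant, and

$$C(x)=X\cap(K+m(x)),\qquad m(x)=(m_1(x_1),\dots,m_n(x_n)).$$

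Here $K$ is any closed convex set whose translates $K+m(x)$ meet $\operatorname{int}X$, and the slopes of the $m_i$ lie in $[-\alpha,\beta]$, with $\alpha,\beta\in[0,1)$. For solvable problems of this class we obtain the following answer (Theorems 3.5 and 4.1).

| Bregman function | The method converges if | It can cycle if | Threshold for $\alpha=\beta$ |
|---|---|---|---|
| squared norm | $\alpha+\beta<1$ | $\alpha+\beta>1$ | $1/2$ |
| Burg or Shannon entropy | $(\alpha+\beta)(2-\beta)<1$ | $(\alpha+\beta)(2-\beta)>1$ | $1-1/\sqrt2$ |

The convergence conditions do not involve $f$, $K$, $\gamma$ or $n$, and the test problem of [5] satisfies them. The dimension of the cycling examples depends on $(\alpha,\beta)$, and we leave the cases of equality open. We also show that no positive Lipschitz threshold remains, even for the squared norm, if one drops the separability of $m$, the separability of $f$, or the constancy of $\gamma_k$.

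Moving sets are a classical model for quasi-variational inequalities. Nesterov and Scrimali [14] and Wachsmuth [18] treat strongly monotone Lipschitz operators, without separability, under bounds on the Lipschitz constant of $m$ that tend to zero as the condition number grows. Khanh and Le [10] avoid such bounds when the displacement is built from the operator itself. Jardim, Sagastizábal and Solodov [9] analyze a different proximal scheme under calmness and single-valuedness assumptions, and obtain a linear rate for moving sets under other hypotheses. Our bifunctions may be nonsmooth and merely monotone, and solutions need not be unique. We know of no earlier published global convergence theorem for the entropic versions of (1.2) when the feasible sets have no common point.

The known substitution $z=x-m(x)$ (see [18]) turns our problem into a monotone problem on a fixed set. It does not turn the algorithm into a proximal point method, because the iterates satisfy the delayed constraint $x^{k+1}-m(x^k)\in K$. We handle the delay by testing each subproblem against a geometrically weighted average of the past. This device is in the spirit of the multipliers of Zames and Falb [19], which are applied to mirror descent in [12]. The idea of proving sharpness through periodic orbits in higher dimension appears in Kharitenko and Scherer [11] and in Goujaud, Dieuleveut and Taylor [7].

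Section 2 contains the assumptions and two lemmas. Convergence is proved in Section 3 and sharpness in Section 4. Section 5 gives two concrete examples.

## 2. Preliminary

**2.1. Separable problems with a moving set.** Let $X=X_1\times\dots\times X_n$, where the $X_i$ are closed intervals with nonempty interior, possibly unbounded. We consider the following conditions:

(A1) $f(x,y)=\sum_if_i(x_i,y_i)$, where each $f_i:X_i\times X_i\to\mathbb R$ is continuous, is convex in its second argument, and satisfies $f_i(t,t)=0$ and $f_i(t,r)+f_i(r,t)\le0$.

(A2) $C(x)=X\cap(K+m(x))$, where $K$ is closed and convex and $(K+m(x))\cap\operatorname{int}X\neq\emptyset$ for all $x\in X$.

(A3) $m(x)=(m_1(x_1),\dots,m_n(x_n))$, and there are $\alpha,\beta\ge0$ such that
$$-\alpha\le\frac{m_i(r)-m_i(t)}{r-t}\le\beta\qquad\text{for all $i$ and all distinct } r,t\in X_i.$$

For instance, (A1) holds for $f(x,y)=h(y)-h(x)$ with $h$ separable, continuous and convex. For $x\in X$, put

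$$A(x)=\{p\in\mathbb R^n: f(x,y)\ge\langle p,y-x\rangle\ \ \forall y\in X\}.$$

By (A1), $A(x)=\prod_iA_i(x_i)$, where $A_i$ is defined from $f_i$ in the same way. Each $A_i$ is monotone, since $(p-p')(r-t)\le f_i(t,r)+f_i(r,t)\le0$ for $p\in A_i(t)$ and $p'\in A_i(r)$. Its domain contains $\operatorname{int}X_i$, and hence is an interval.

**Lemma 2.1.** *Assume (A1) and (A2). Let $\bar x\in X$, $x\in C(\bar x)$ and $b\in\mathbb R^n$. Then $f(x,y)+\langle b,y-x\rangle\ge0$ for all $y\in C(\bar x)$ if and only if there is $p\in A(x)$ such that*

$$\langle p+b,\ z-(x-m(\bar x))\rangle\ge0\quad\forall z\in K.$$

*Proof.* Extend $f(x,\cdot)$ by $+\infty$ outside $X$. Its subdifferential at $x$ is $A(x)$. The first condition says that $x$ minimizes $f(x,\cdot)+\langle b,\cdot\rangle$ over $K+m(\bar x)$. This set meets $\operatorname{int}X$, so the sum rule [15, Theorem 23.8] gives the equivalence. □

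In particular, for every $x^*\in S_{QEP}$ we can choose $p^*$ such that

$$p^*\in A(x^*),\qquad z^*:=x^*-m(x^*)\in K,\qquad\langle p^*,z-z^*\rangle\ge0\quad\forall z\in K.\tag{2.1}$$

**2.2. Bregman distances.** Let $D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$. We assume:

(B1) $\varphi(x)=\sum_i\varphi_i(x_i)$, where $\varphi_i$ is strictly convex and continuously differentiable on an open interval containing $X_i$.

(B2) The set $\{x\in X:D_\varphi(y,x)\le r\}$ is bounded for all $y\in X$ and $r\ge0$.

Following Bauschke, Bolte and Teboulle [1], we use the symmetry coefficient

$$\kappa=\inf\Big\{\frac{D_\varphi(x,y)}{D_\varphi(y,x)}:x,y\in X,\ x\ne y\Big\}\in[0,1].$$

**Example 2.2.** The squared norm, $\varphi_i(t)=t^2/2$, satisfies (B1) and (B2), and has $\kappa=1$.

**Example 2.3.** The Burg entropy, $\varphi_i(t)=-\log t$, and the Shannon entropy, $\varphi_i(t)=t\log t$, satisfy (B1) and (B2) when $X\subset\mathbb R^n_{++}$. If $X$ is unbounded, letting one coordinate tend to infinity shows that $\kappa=0$.

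We need weighted versions of these distances. Call $v:X\to\mathbb R^n$ a *weight* if $v(x)=(v_1(x_1),\dots,v_n(x_n))$ with each $v_i$ Lipschitz, and call it *nondecreasing* if each $v_i$ is. The identity $I$ is such a weight. Fix $x^*$ and $p^*\in A(x^*)$, and choose $a_i(t)\in A_i(t)$ for each $t\in\operatorname{dom}A_i$. Define

$$D_v(y,x)=\sum_i\int_{x_i}^{y_i}\big(\varphi_i'(t)-\varphi_i'(x_i)\big)v_i'(t)\,dt,\qquad x,y\in X,$$

$$H_v(x)=\sum_i\int_{x_i^*}^{x_i}\big(a_i(t)-p_i^*\big)v_i'(t)\,dt,\qquad x\in\operatorname{dom}A.$$

Both are linear in $v$ and nonnegative when $v$ is nondecreasing, and $D_I=D_\varphi$. The monotone function $a_i$ is bounded on compact subintervals of $\operatorname{dom}A_i$. Hence $H_v$ is finite, and $H_v(x)\to0$ as $x\to x^*$ in $\operatorname{dom}A$.

The next lemma extends the three point property of Chen and Teboulle [4] and the subgradient inequality.

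**Lemma 2.4.** *Let $v$ be a nondecreasing weight. For $x,x',y\in X$,*

$$\langle\nabla\varphi(x)-\nabla\varphi(x'),v(x)-v(y)\rangle=D_v(y,x)+D_v(x,x')-D_v(y,x').\tag{2.2}$$

*For $p\in A(x)$ and $y\in\operatorname{dom}A$,*

$$\langle p-p^*,v(x)-v(y)\rangle\ge H_v(x)-H_v(y).\tag{2.3}$$

*Proof.* Splitting the integrals in $D_v(y,x')$ at $x_i$ gives
$$D_v(y,x')=D_v(x,x')+D_v(y,x)+\langle\nabla\varphi(x)-\nabla\varphi(x'),v(y)-v(x)\rangle,$$
which is (2.2). The left side of (2.3) minus its right side equals $\sum_i\int_{y_i}^{x_i}(p_i-a_i(t))v_i'(t)\,dt$. Each of these integrals is nonnegative because $A_i$ is monotone. □

## 3. Convergence of the Bregman PPM

In this section we assume (A1)–(A3), (B1), (B2) and $S_{QEP}\ne\emptyset$. We study the method of [5] with a constant parameter.

**Algorithm 3.1** (Bregman PPM).

**Step 0.** Fix $\gamma>0$ and $x^0\in X$, and put $k=0$.

**Step 1.** Find $x^{k+1}\in C(x^k)$ such that
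$$f(x^{k+1},y)+\gamma\langle\nabla\varphi(x^{k+1})-\nabla\varphi(x^k),y-x^{k+1}\rangle\ge0\quad\forall y\in C(x^k).\tag{3.1}$$

**Step 2.** Increase $k$ by one and go to Step 1.

**Proposition 3.2.** *Problem (3.1) has exactly one solution. Moreover, $x^{k+1}=x^k$ if and only if $x^k\in S_{QEP}$.*

*Proof.* Take $x^*,p^*,z^*$ as in (2.1) and $y\in(K+m(x^k))\cap\operatorname{int}X$. Let $B_r$ be the closed ball with center $y$ and radius $r$. By Ky Fan's inequality [6], problem (3.1) with $C(x^k)\cap B_r$ in place of $C(x^k)$ has a solution $x$. The proof of Lemma 2.1 applies to $(K+m(x^k))\cap B_r$. It gives $p\in A(x)$ such that

$$\begin{aligned}0&\le\langle p-p^*,y-x\rangle+\langle p^*,y-x\rangle+\gamma\langle\nabla\varphi(x)-\nabla\varphi(x^k),y-x\rangle\\&\le H_I(y)+\langle p^*,y-m(x^k)-z^*\rangle+\gamma D_\varphi(y,x^k)-\gamma D_\varphi(x,x^k),\end{aligned}$$

where we used (2.1)–(2.3). The continuous convex function $D_\varphi(\cdot,x^k)$ has a unique minimizer on $X$, so its sublevel sets are bounded. Thus $x$ is bounded independently of $r$, and $x\in\operatorname{int}B_r$ for large $r$. By convexity of $f(x,\cdot)$, such an $x$ solves (3.1).

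Uniqueness follows from the monotonicity of $f$ and the strict monotonicity of $\nabla\varphi$. Finally, $x^k$ itself solves (3.1) exactly when it solves (1.1). □

For the rest of the section, suppose that

$$\alpha+\beta<1\qquad\text{and}\qquad(\alpha+\beta)(2-\beta)<1+\kappa.\tag{3.2}$$

At $\mu=1-\beta$, the number $\mu(1-\beta)-(1+\mu)\alpha$ equals $1-(\alpha+\beta)(2-\beta)$. We can therefore fix $\mu\in(\alpha,1-\beta)$ with

$$\delta:=\kappa+\mu(1-\beta)-(1+\mu)\alpha>0.$$

Put $\theta=\mu/(1-\beta)\in(0,1)$ and $\eta=1-\beta-\mu>0$, and define the weights

$$u=\mu I+m,\qquad v=\beta I-m,\qquad g=(1-\theta)(I-m).$$

By (A3), the weights $u$, $v$ and $g-\eta I$ are nondecreasing. Moreover,

$$u+\theta v+g=I.\tag{3.3}$$

For $k\ge1$, let $z^k=x^k-m(x^{k-1})\in K$. By Lemma 2.1, there is $p^k\in A(x^k)$ such that

$$w^k:=p^k+\gamma\big(\nabla\varphi(x^k)-\nabla\varphi(x^{k-1})\big)\quad\text{satisfies}\quad\langle w^k,z^k-z\rangle\le0\quad\forall z\in K.\tag{3.4}$$

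After discarding the starting point and renumbering, we may assume that $x^0\in\operatorname{dom}A$ as well.

We now attach an energy to each solution. Let $x^*,p^*,z^*$ satisfy (2.1). Choose $\hat z\in K$ with $\hat z+m(x^*)\in\operatorname{int}X$, and then $\rho>0$ so small that

$$\tilde x:=\hat z+m(x^*)-\rho(x^0-x^*)\in\operatorname{int}X.$$

We use the conventions $0^0=1$ and $x^j=x^*$ for $j<0$. For $k\ge1$, put $\varepsilon_k=\mu\beta^{k-1}/\rho$ and

$$Q_k=\sum_{j\ge1}\beta^{j-1}D_v(x^{k-j},x^k),\qquad T_k=H_v(x^k)+\sum_{j\ge1}\beta^{j-1}H_v(x^{k-j}),\qquad U_k=\sum_{j=0}^{k-1}\beta^j\langle p^*,z^{k-j}-z^*\rangle,$$

$$E_k=H_u(x^k)+\theta(T_k+U_k)+\gamma\big[D_g(x^*,x^k)+\mu Q_k+\varepsilon_{k+1}D_\varphi(\tilde x,x^k)\big].$$

All the terms are finite and nonnegative. Since $g-\eta I$ is nondecreasing,

$$E_k\ge\gamma\eta D_\varphi(x^*,x^k).\tag{3.5}$$

The following estimate replaces the Fejér inequality of [5, Proposition 3.7].

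**Proposition 3.3.** *Let $M=H_I(\tilde x)+\langle p^*,\hat z-z^*\rangle\ge0$. For all $k\ge2$ with $\varepsilon_k\le\eta/2$,*

$$E_k+\gamma\delta D_\varphi(x^{k-1},x^k)\le(1+2\varepsilon_k/\eta)E_{k-1}+2M\varepsilon_k.\tag{3.6}$$

*Proof.* We test (3.4) at

$$y^k=z^*+\mu\sum_{j=1}^{k-1}\beta^{j-1}(z^{k-j}-z^*)+\varepsilon_k(\hat z-z^*).$$

Since $\varepsilon_k\le\eta\le1-\theta$, this is a convex combination of points of $K$.

Write $d^j=x^j-x^*$ and $v^j=v(x^j)-v(x^*)$, so that $z^j-z^*=d^j-\beta d^{j-1}+v^{j-1}$ for $j\ge1$. The terms $d^j$ telescope:

$$\sum_{j=1}^{k-1}\beta^{j-1}(z^{k-j}-z^*)=d^{k-1}-\beta^{k-1}d^0+\sum_{j\ge2}\beta^{j-2}v^{k-j}.$$

Also, $\varepsilon_k(\hat z-z^*)-\mu\beta^{k-1}d^0=\varepsilon_k(\tilde x-x^*)$ and $u=(\beta+\mu)I-v$. Hence

$$z^k-y^k=d^k-[u(x^{k-1})-u(x^*)]-\mu\sum_{j\ge2}\beta^{j-2}v^{k-j}-\varepsilon_k(\tilde x-x^*).$$

Expand $d^k$ by means of (3.3), and introduce the nondecreasing weight $g_k=g-\varepsilon_kI$. We obtain $z^k-y^k=r_1+r_2+r_3+r_4$, where

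$$r_1=u(x^k)-u(x^{k-1}),\qquad r_2=\mu\sum_{j\ge2}\beta^{j-2}[v(x^k)-v(x^{k-j})],$$
$$r_3=g_k(x^k)-g_k(x^*),\qquad r_4=\varepsilon_k(x^k-\tilde x).$$

Put $q=w^k-p^*$. By Lemma 2.4, every nondecreasing weight $s$ and every $y\in\operatorname{dom}A$ satisfy

$$\langle q,s(x^k)-s(y)\rangle\ge H_s(x^k)-H_s(y)+\gamma\big[D_s(y,x^k)-D_s(y,x^{k-1})+D_s(x^k,x^{k-1})\big].$$

We apply this inequality to each $r_i$. For $r_2$ we also use

$$\mu\sum_{j\ge2}\beta^{j-2}[H_v(x^k)-H_v(x^{k-j})]=\theta(T_k-T_{k-1}),$$
$$\sum_{j\ge2}\beta^{j-2}[D_v(x^{k-j},x^k)-D_v(x^{k-j},x^{k-1})]\ge Q_k-D_v(x^{k-1},x^k)-Q_{k-1},$$

where the second relation follows from $\beta^{j-2}\ge\beta^{j-1}$. Dropping some nonnegative terms, we get

$$\begin{aligned}
\langle q,r_1\rangle&\ge H_u(x^k)-H_u(x^{k-1})+\gamma\big[D_u(x^{k-1},x^k)+D_u(x^k,x^{k-1})\big],\\
\langle q,r_2\rangle&\ge\theta(T_k-T_{k-1})+\gamma\big[\mu(Q_k-Q_{k-1})-\mu D_v(x^{k-1},x^k)+\theta D_v(x^k,x^{k-1})\big],\\
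\langle q,r_3\rangle&\ge\gamma\big[D_g(x^*,x^k)-D_g(x^*,x^{k-1})-\varepsilon_kD_\varphi(x^*,x^k)+D_{g_k}(x^k,x^{k-1})\big],\\
\langle q,r_4\rangle&\ge-\varepsilon_kH_I(\tilde x)+\gamma\big[\varepsilon_{k+1}D_\varphi(\tilde x,x^k)-\varepsilon_kD_\varphi(\tilde x,x^{k-1})+\varepsilon_kD_\varphi(x^k,x^{k-1})\big].
\end{aligned}$$

Furthermore, (2.1) and $\theta<1$ give

$$\begin{aligned}\langle p^*,z^k-y^k\rangle&=\langle p^*,z^k-z^*\rangle-\mu U_{k-1}-\varepsilon_k\langle p^*,\hat z-z^*\rangle\\&\ge\theta(U_k-U_{k-1})-\varepsilon_k\langle p^*,\hat z-z^*\rangle.\end{aligned}$$

The left sides of these five inequalities add up to $\langle w^k,z^k-y^k\rangle\le0$. By (3.3), the distances evaluated at $(x^k,x^{k-1})$ add up to $D_\varphi(x^k,x^{k-1})$. Therefore,

$$E_k+\gamma\big[D_\varphi(x^k,x^{k-1})+D_{u-\mu v}(x^{k-1},x^k)\big]\le E_{k-1}+\varepsilon_k\big(\gamma D_\varphi(x^*,x^k)+M\big).$$

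The slopes of $u-\mu v=\mu(1-\beta)I+(1+\mu)m$ are at least $\delta-\kappa$. By the definition of $\kappa$, the bracket is then at least $\delta D_\varphi(x^{k-1},x^k)$. Using (3.5), we arrive at

$$(1-\varepsilon_k/\eta)E_k+\gamma\delta D_\varphi(x^{k-1},x^k)\le E_{k-1}+M\varepsilon_k.$$

Since $1\le(1-t)^{-1}\le1+2t\le2$ for $t\in[0,1/2]$, this implies (3.6). □

**Theorem 3.4.** *Under (3.2):*

i) *for every $x^*\in S_{QEP}$, the associated sequence $\{E_k\}$ converges;*

ii) *$\{x^k\}$ is bounded;*

iii) *$\sum_kD_\varphi(x^{k-1},x^k)<\infty$ and $x^k-x^{k-1}\to0$.*

*Proof.* Since $\sum_k\varepsilon_k<\infty$, iterating (3.6) shows that $\{E_k\}$ is bounded. Thus there is a constant $M'$ with
$$E_k+\gamma\delta D_\varphi(x^{k-1},x^k)\le E_{k-1}+M'\varepsilon_k$$
for all large $k$. This gives i) and the summability in iii). Assertion ii) follows from (3.5) and (B2). Finally, $D_\varphi$ is continuous on $X\times X$ and positive off the diagonal, so compactness gives $x^k-x^{k-1}\to0$. □

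We can now prove the convergence theorem.

**Theorem 3.5.** *Assume (A1)–(A3), (B1), (B2), (3.2) and $S_{QEP}\neq\emptyset$. For every $\gamma>0$ and $x^0\in X$, the sequence generated by Algorithm 3.1 converges to a point of $S_{QEP}$.*

*Proof.* Let $x^{k_l}\to x^*$ be a convergent subsequence. By Theorem 3.4, $x^{k_l-j}\to x^*$ for each fixed $j\ge0$. Hence $z^{k_l}\to x^*-m(x^*)$, and so $x^*\in C(x^*)$.

Let $y\in(K+m(x^*))\cap\operatorname{int}X$. For large $l$, the point $y+m(x^{k_l-1})-m(x^*)$ belongs to $C(x^{k_l-1})$. Inserting it in (3.1) and passing to the limit gives $f(x^*,y)\ge0$. By (A2) and convexity, such points $y$ are dense in $C(x^*)$. Thus $x^*\in S_{QEP}$.

Now form $E_k$ with this solution. The numbers $D_v(x^j,x^k)$ and $\langle p^*,z^k-z^*\rangle$ are uniformly bounded, and so are the numbers $H_v(x^k)\le E_k/\theta$. For fixed $j$, the $j$th term of each of $Q_{k_l}$, $T_{k_l}$ and $U_{k_l}$ tends to zero. Since $\beta<1$, dominated convergence shows that these three sums tend to zero. The other terms of $E_{k_l}$ also tend to zero.

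By Theorem 3.4 i), the whole sequence $E_k$ tends to zero. Then (3.5) gives $D_\varphi(x^*,x^k)\to0$, so $x^*$ is the only cluster point of the bounded sequence $\{x^k\}$. □

**Corollary 3.6.** *In Theorem 3.5, condition (3.2) holds in each of the following cases:*

i) *$\varphi$ is the squared norm and $\alpha+\beta<1$, for instance $\alpha=\beta<1/2$;*

ii) *$(\alpha+\beta)(2-\beta)<1$ and $\beta<1$, for instance $\alpha=\beta<1-1/\sqrt2$;*

iii) *$\alpha=0$ and $\beta<1$.*

*Proof.* In i) we have $\kappa=1$. In ii), $2-\beta>1$ forces $\alpha+\beta<1$, and $2\beta(2-\beta)<1$ is equivalent to $(1-\beta)^2>1/2$. Case iii) follows from ii), because $\beta(2-\beta)<1$. □

## 4. Sharpness of the conditions

**4.1. The two thresholds.** In this subsection $X=[1,+\infty)^n$ and $\varphi(x)=\sum_i\psi(x_i)$, where $\psi$ is strictly convex and continuously differentiable on $(0,+\infty)$. We write $\mathbf 1=(1,\dots,1)$.

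**Theorem 4.1.** *Let $\alpha,\beta\in[0,1)$ and $\gamma>0$. Suppose that either*

i) *$\alpha+\beta>1$, or*

ii) *$(\alpha+\beta)(2-\beta)>1$ and $\psi$ is the Burg or the Shannon entropy.*

*Then there are a dimension $n$, a bifunction $f(x,y)=c\langle\mathbf 1,y-x\rangle$, a polyhedron $K$ and a diagonal linear map $m$ such that (A1)–(A3) hold, $S_{QEP}\neq\emptyset$, and Algorithm 3.1 has a periodic orbit containing no solution.*

We build the orbit from scalar sequences. Fix $N\ge3$. A *profile with slope* $\sigma$ is a pair of $N$-periodic sequences $\xi_k\ge1$ and $\pi_k\le0$, $k\in\mathbb Z$, with $\pi_k=0$ whenever $\xi_k>1$. For a profile, define

$$\zeta_k=\xi_k-\sigma\xi_{k-1},\qquad\omega_k=\pi_k+\gamma\big(\psi'(\xi_k)-\psi'(\xi_{k-1})\big),\qquad R_j=\sum_{k=0}^{N-1}\omega_k(\zeta_k-\zeta_{k-j}).$$

**Lemma 4.2.** *Take finitely many $N$-periodic profiles with slopes in $\{-\alpha,\beta\}$. If the sum of their numbers $R_j$ is negative for each $j=1,\dots,N-1$, then the conclusion of Theorem 4.1 holds.*

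*Proof.* Give each profile a block of $N$ coordinates, on which $m$ is multiplication by its slope. On that block put $x^k=(\xi_k,\dots,\xi_{k+N-1})$, and define $\pi^k$, $z^k$ and $\omega^k$ from $\pi$, $\zeta$ and $\omega$ in the same way. Then $z^k=x^k-m(x^{k-1})$, and $\langle\mathbf 1,z^k\rangle$ does not depend on $k$. The hypothesis says that

$$\langle\omega^k,z^k-z^{k-j}\rangle<0,\qquad k\in\mathbb Z,\quad 1\le j\le N-1.\tag{4.1}$$

Choose $c>0$ so that all the vectors $c\mathbf 1+\omega^k$ are nonnegative, and let

$$K=\operatorname{conv}\{z^1,\dots,z^N\}+\mathbb R^n_+.$$

Conditions (A1)–(A3) hold. We have $c\mathbf 1+\pi^k\in A(x^k)$, and (4.1) gives $\langle c\mathbf 1+\omega^k,z-z^k\rangle\ge0$ for all $z\in K$. By Lemma 2.1, $\{x^k\}$ is an orbit of the algorithm.

Let $\bar x\in X$ be the mean of $x^1,\dots,x^N$. Then $\bar x-m(\bar x)$ is the mean of $z^1,\dots,z^N$, which minimizes $\langle\mathbf 1,\cdot\rangle$ over $K$. Hence $\bar x\in S_{QEP}$.

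If $x^{k+1}=x^k$ for some $k$, all the sequences $\xi$ are constant, contradicting (4.1). By Proposition 3.2, no $x^k$ is a solution. □

**Lemma 4.3.** *Suppose that a profile satisfies*

$$R_j<0\quad(2\le j\le N-1)\qquad\text{and}\qquad\sum_{j=1}^{N-1}\beta^{j-1}R_j<0.\tag{4.2}$$

*Then there is a profile with slope $\beta$ whose numbers $R_j'$ satisfy $R_j+R_j'<0$ for $1\le j\le N-1$.*

*Proof.* Choose $t\in(0,1)$ with $R_1+t\sum_{j=2}^{N-1}\beta^{j-1}R_j<0$. Put $e_0=e_1=e_N=0$ and

$$e_j=-t\sum_{l=j}^{N-1}\beta^{l-j}R_l>0,\qquad2\le j\le N-1.$$

For $\epsilon>0$, let $\xi'_{-j}=1+\epsilon e_j$ for $0\le j\le N$. Let $\pi'_0=-1/\epsilon$, and $\pi'_k=0$ at the other indices modulo $N$. This is a profile, and with slope $\beta$ it has $\zeta'_{-j}-\zeta'_0=\epsilon(e_j-\beta e_{j+1})$ for $0\le j\le N-1$.

As $\epsilon\to0$, the terms of $R'_j$ that contain $\psi'$ tend to zero, so $R'_j\to e_j-\beta e_{j+1}$. This limit is $-tR_j$ for $j\ge2$, and it is $t\sum_{l=2}^{N-1}\beta^{l-1}R_l$ for $j=1$. Any sufficiently small $\epsilon$ therefore works. □

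*Proof of Theorem 4.1.* In both cases $\alpha>0$. By the two lemmas, it suffices to find a profile with slope $-\alpha$ that satisfies (4.2). Indices are taken modulo $N$.

i) Let $\xi_{-1}=1+\epsilon$ and $\xi_k=1$ otherwise. Let $\pi_0=-1/\epsilon$ and $\pi_k=0$ otherwise. Then $\zeta_k-(1+\alpha)$ equals $\epsilon$ at $k=-1$, equals $\alpha\epsilon$ at $k=0$, and vanishes elsewhere. As $\epsilon\to0$,

$$R_1\to1-\alpha,\qquad R_j\to-\alpha\quad(2\le j\le N-1).$$

The weighted sum of these limits is $1-\alpha\sum_{j=0}^{N-2}\beta^j$. It is negative for large $N$, since $\alpha/(1-\beta)>1$. Fix such an $N$ and then take $\epsilon$ small.

ii) For large $a$, put $b=a\log a$ and $\Lambda=\gamma(\psi'(a)-\psi'(1))>0$. For both entropies,

$$\frac ab\to0\qquad\text{and}\qquad\frac{\psi'(b)-\psi'(a)}{\psi'(a)-\psi'(1)}\to0\qquad\text{as }a\to\infty.$$

Let $\pi\equiv0$, $\xi_{-1}=b$, $\xi_0=1$, and $\xi_k=a$ otherwise. Then $\omega_0/\Lambda\to-1$, $\omega_1/\Lambda=1$, and $\omega_k/\Lambda\to0$ at the other indices. Likewise, $\zeta_{-1}/b\to1$, $\zeta_0/b\to\alpha$, and $\zeta_k/b\to0$ at the other indices. Consequently,

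$$\frac{R_1}{\Lambda b}\to1-2\alpha,\qquad\frac{R_2}{\Lambda b}\to-1-\alpha,\qquad\frac{R_j}{\Lambda b}\to-\alpha\quad(3\le j\le N-1).$$

The weighted sum of these limits is $1-\alpha-\beta-\alpha\sum_{j=0}^{N-2}\beta^j$. As $N\to\infty$, it tends to

$$\frac{1-(\alpha+\beta)(2-\beta)}{1-\beta}<0.$$

Fix a large $N$ and then take $a$ large. □

**4.2. The structural assumptions.** We now take $X=\mathbb R^n$, the squared norm, $f(x,y)=h(y)-h(x)$ and $C(x)=K+m(x)$. Without separability, an arbitrarily slow motion can produce a cycle.

**Proposition 4.4.** *Let $m:\mathbb R^n\to\mathbb R^n$ be a contraction and let $\gamma>0$.*

i) *If some component $m_i$ is not a function of $x_i$ alone, there are a segment $K$ and a separable strongly convex quadratic $h$ for which $S_{QEP}\ne\emptyset$ and Algorithm 3.1 has an orbit of period two.*

ii) *If $y-y'$ and $m(y)-m(y')$ are linearly independent for some $y,y'$, the same holds with a strongly convex quadratic $h$ that need not be separable. This applies to $m(x)=(\beta x_1,0)$ for every $\beta\in(0,1)$.*

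*Proof.* Write $d=y-y'$ and $e=d+m(y)-m(y')$. We first find $y,y'$ and a vector $b$ with $\langle b,d\rangle\langle b,e\rangle<0$. In case ii), $b$ exists because $d$ and $e$ are linearly independent. In case i), start with $y_i=y_i'$ and $m_i(y)\ne m_i(y')$. Move $y_i$ slightly so that $d_ie_i<0$, and let $b$ be the $i$th coordinate vector.

Let $o=(y+y')/2$ and
$$h(x)=\tfrac12\|x-o\|^2+\tfrac t2\langle b,x-o\rangle^2.$$
Let $K$ be the segment joining $z=y-m(y')$ to $z'=y'-m(y)$, so that $z-z'=e$. Put $w=\nabla h(y)+\gamma d$, and note that $\nabla h(y')-\gamma d=-w$. For large $t$ we have $\langle w,e\rangle<0$. Hence $z$ minimizes $\langle w,\cdot\rangle$ over $K$, and $z'$ minimizes $\langle-w,\cdot\rangle$ over $K$. Thus the algorithm alternates between $y$ and $y'$.

Finally, $x\mapsto\arg\min_{C(x)}h$ is continuous and maps a large closed ball into itself. By Brouwer's theorem it has a fixed point, which solves (1.1). □

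The method in [5] allows any bounded sequence of positive parameters. The next example shows that Theorem 3.5 cannot allow this, however small $\beta$ is.

**Example 4.5.** Let $\beta\in(0,1)$, $a=4/\beta$, $m(x)=(\beta x_1,0,\beta x_3,0)$ and $h(x)=|x_1|+|x_2|$ on $\mathbb R^4$. Put

$$x^0=(0,0,a,-(1+\beta)a),\qquad x^1=x^0+\mathbf 1,\qquad x^{k+2}=-x^k\quad(k\in\mathbb Z).$$

The points $z^k=x^k-m(x^{k-1})$ are $\pm z^0$ and $\pm z^1$, where

$$z^0=(\beta,\,0,\,(1+\beta)a+\beta,\,-(1+\beta)a),\qquad z^1=(1,\,1,\,1+(1-\beta)a,\,1-(1+\beta)a).$$

Let $K$ be their convex hull. Then $0\in S_{QEP}$. The vector $p^0=(-1,1,0,0)\in\partial h(x^0)$ and the step $x^1-x^0=\mathbf 1$ satisfy

$$\langle p^0,z^0\rangle=-\beta,\qquad\langle p^0,z^1\rangle=0,\qquad\langle\mathbf 1,z^1\rangle=-4,\qquad\langle\mathbf 1,z^0\rangle=2\beta.$$

Among the four points, $z^0$ is thus the strict minimizer of $\langle p^0,\cdot\rangle$, and $z^1$ is the strict minimizer of $\langle\mathbf 1,\cdot\rangle$. It follows that (3.4) holds at $x^0$ for a small parameter $\gamma'>0$, and at $x^1$ for a large parameter $\gamma''$. By symmetry, $\{x^k\}$ is an orbit of period four when the parameter alternates between these two values. With any constant parameter, the method converges by Corollary 3.6.

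## 5. Illustration

**Example 5.1.** The test problem [5, Example 4.1] has $X=[0.1,+\infty)^2$ and

$$f(x,y)=|y_1|-|x_1|+y_2^2-x_2^2,\qquad C(x)=\Big\{y\in X:y_1+y_2=1+\frac{x_1}{1+x_1}\Big\}.$$

Its only solution is $(1,\frac12)$. Different values of $x_1$ give disjoint sets $C(x)$, so the convergence theorem of [5] does not apply. Conditions (A1)–(A3) hold with

$$K=\{z:z_1+z_2=1\},\qquad m(x)=\Big(\frac{x_1}{1+x_1},0\Big),\qquad\alpha=0,\qquad\beta=\frac{100}{121}.$$

By Corollary 3.6 iii), the method converges to $(1,\frac12)$ from every starting point, for every $\gamma>0$ and every $\varphi$ satisfying (B1) and (B2). This covers the three methods tested in [5].

**Example 5.2.** We give one problem on which the Euclidean method converges and both entropic methods cycle. Let $X=[1,+\infty)^3$, $\gamma=1$, $f(x,y)=12\langle\mathbf 1,y-x\rangle$ and $m(x)=-\frac45x$. Let $K$ be the sum of $\mathbb R^3_+$ and the convex hull of the cyclic shifts of

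$$(\zeta_0,\zeta_1,\zeta_2)=(80001,\ 10000.8,\ 108000).$$

This is the construction of Lemma 4.2 for the single profile $(\xi_0,\xi_1,\xi_2)=(1,10^4,10^5)$, $\pi\equiv0$, with slope $-4/5$. Direct evaluation gives the following values.

| Entropy | $(\omega_0,\omega_1,\omega_2)$ | $R_1$ | $R_2$ |
|---|---|---|---|
| Burg | $(-0.99999,\ 0.9999,\ 0.00009)$ | $\approx-41986$ | $\approx-167986$ |
| Shannon | $(-5,\ 4,\ 1)\log10$ | $-42006.6\log10$ | $-713998.8\log10$ |

In both rows $R_1,R_2<0$ and $12+\omega_k>0$. So the problem has a solution, and both entropic methods, started at $(1,10^4,10^5)$, run forever through the cyclic shifts of that point. Since $\alpha=4/5$ and $\beta=0$, Corollary 3.6 i) shows that the Euclidean method converges to a solution from every starting point.
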